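\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\begin{center}
{\Large Asymptotically Independent Markov Sampling:\\[1mm]
sharp convergence rates without a Doeblin condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Asymptotically Independent Markov Sampling (AIMS) is an annealing scheme in which the $N$ samples of one level define an independence proposal for the next. Beck and Zuev proved that each level converges at rate $1-1/M$ if its target is at most $M$ times this random proposal. We show that no such $M$ exists when the parameter space has infinite volume, and we prove a convergence theorem that does not need one. It is non-asymptotic, covers all levels of an adaptive schedule, and requires neither compactness nor smoothness. It replaces $1/M$ by the smallest acceptance probability of a single random walk step, and this constant is sharp. For Gaussian mixtures on $\mathbb{R}^d$, the total variation error after $n$ steps is at most $0.7^n+O((\log N)^{d+1}/N)$. With a fixed local proposal, the samples do not become independent as $N\to\infty$. On the torus, shrinking the local proposal drives the rate to zero at speed $(\log N/N)^{1/(d+2)}$. We find the exact constant for Gaussian proposals and show that no random walk proposal achieves a better order.
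\end{abstract}

\section{Three ingredients of the convergence problem}

The AIMS algorithm of Beck and Zuev \cite{BZ} samples a posterior distribution through a sequence of tempered densities $\pi_0,\pi_1,\ldots,\pi_m$. At level $j$, the $N$ samples of level $j-1$ are reweighted and moved by one step of random walk Metropolis--Hastings (RWMH). The resulting mixture $\hat\pi_j$ is the proposal of an independence sampler with kernel $\K_j$. The main theorem of \cite{BZ}, Theorem 2 there, is the implication
\begin{equation}\label{BZ}
\pi_j\le M\hat\pi_j\quad\Longrightarrow\quad
\|\K_j^n(\cdot|\theta)-\pi_j\|_{\TV}\le(1-1/M)^n .
\end{equation}
A corollary verifies the hypothesis on compact spaces. For a Gaussian local proposal of scale $c$, it gives a value of $M$ that is exponentially large in $(\mathrm{diam}\,\Theta/c)^2$ for every $N$. Three lines of work bear on how far this can be improved.

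\textit{Independence samplers}: For a given proposal, (\ref{BZ}) is classical \cite{Liu,MT}, and Wang \cite{Wang} showed that with the smallest $M$ it is an equality for the worst-case distance. The $n$-step kernel was computed by Smith and Tierney \cite{ST}. When $M=\infty$, there are bounds in terms of the moments \cite{DJKW} or the tails \cite{DA} of the ratio of target to proposal. These results take that ratio as given. In AIMS it is a random function produced by all the earlier chains, and the remaining problem is to determine it.

\textit{Estimated proposals}: Chauveau and Vandekerkhove \cite{CV} accelerated an independence sampler on a compact set with histograms built from parallel chains. Kernel estimates have been analyzed as importance sampling proposals by Delyon and Portier \cite{DP}, who add a defensive component, and by Aeckerle-Willems, Klebanov and Weissmann \cite{AKW}, who bound integrated errors when the auxiliary chain is geometrically ergodic. The exact uniform error of a kernel estimate is known for independent data \cite{Stute,GG}, and uniform bounds for Markov chains can be obtained by regeneration \cite{BP}. AIMS has no defensive component, and we will see that on $\mathbb{R}^d$ its chains are never geometrically ergodic.

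\textit{Annealing}: Limit theorems for sequential MCMC are proved in \cite{FDJ} under uniform ergodicity assumptions on the kernels. Finite-sample bounds for sequential Monte Carlo, such as \cite{MMS,HIS}, rest on global or within-mode mixing of kernels that do not depend on the particles. For AIMS, the mixing of each level must itself be deduced from the accuracy of the preceding one.

In this paper we carry out that induction for the AIMS kernel as defined in \cite{BZ}. Let $G_j$ be the set where $\pi_j$ exceeds a threshold of order $\log N/N$, and let $a_j^*$ be the smallest RWMH acceptance probability on $G_j$. Our main result, Theorem \ref{main}, shows that with high probability
\begin{equation}\label{informal}
\|\K_j^n(\cdot|\theta)-\pi_j\|_{\TV}\le\bigl(1-(1-\varepsilon)a_j^*\bigr)^n+\pi_j(\Theta\setminus G_j)
\end{equation}
for all levels $j$, all $n$ and all $\theta\in G_j$. The rate is a local quantity, so barriers between modes do not enter it. If the densities are bounded below, then $G_j=\Theta$ for large $N$, and the best $1/M$ in (\ref{BZ}) equals $a_j^*$ up to an error of order $\sqrt{\log N/N}$. Theorem \ref{speed} then determines how fast the rate can tend to zero when the local proposal depends on $N$.

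Section \ref{alg} recalls the algorithm and lists the assumptions. The results are proved in Section \ref{erg} and applied to three examples in Section \ref{ex}. Section \ref{end} discusses their scope.

\section{Asymptotically Independent Markov Sampling}\label{alg}

Let $\Theta$ be a Borel subset of $\mathbb{R}^d$ or the torus $\mathbb{T}^d=\mathbb{R}^d/\mathbb{Z}^d$, and let $|\theta|$ be the distance from $\theta$ to the origin. The prior density $\pi_0$ and the likelihood $L$ are measurable and positive on $\Theta$. We assume that $(1+|\theta|)\pi_0(\theta)\le A$, and that $L$ is bounded and scaled so that $L\le1$. For $\beta\in[0,1]$ put
\[
Z_\beta=\int_\Theta\pi_0L^\beta,\qquad p_\beta=\pi_0L^\beta/Z_\beta,\qquad Z=Z_1 .
\]
Then $\pi_0L\le p_\beta\le\pi_0/Z$. These densities are zero outside $\Theta$. We identify a density $\nu$ with its distribution and write $\nu(f)=\int f\nu$.

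\subsection{One annealing level}

Let $\pi_j=p_{\beta_j}$. Denote the samples of level $j-1$ by $X_1,\ldots,X_N$, and let $\bar w_i\propto\pi_j(X_i)/\pi_{j-1}(X_i)$ be their normalized weights. The local proposal is a symmetric density $q_j(\theta|\xi)=q_j(\xi|\theta)$. The RWMH acceptance probability at $\theta$ is
\[
a_j(\theta)=\int_\Theta q_j(\xi|\theta)\min\{1,\pi_j(\xi)/\pi_j(\theta)\}\,d\xi .
\]

A step of AIMS picks $i$ with probability $\bar w_i$, draws $\xi\sim q_j(\cdot|X_i)$, and accepts it locally with probability $\min\{1,\pi_j(\xi)/\pi_j(X_i)\}$. Locally accepted candidates have the sub-probability density $\hat\pi_j=S_j\pi_j$, where
\begin{equation}\label{S}
S_j(\theta)=\sum_{i=1}^N\frac{\bar w_i\,q_j(\theta|X_i)}{\max\{\pi_j(\theta),\pi_j(X_i)\}},
\qquad \pi_j(S_j)=\sum_{i=1}^N\bar w_i\,a_j(X_i)\le1 .
\end{equation}
Such a candidate replaces the current state $\theta$ with probability $\min\{1,S_j(\theta)/S_j(\xi)\}$. In all other cases the chain stays at $\theta$. Hence $\K_j$ is the case $\nu=\pi_j$, $S=S_j$ of the $\nu$-reversible kernel
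\begin{equation}\label{kernel}
\K(d\xi|\theta)=\bigl(S(\theta)\wedge S(\xi)\bigr)\nu(d\xi)+\lambda(S(\theta))\,\delta_\theta(d\xi),
\qquad \lambda(t)=1-\nu(S\wedge t).
\end{equation}
In \cite{BZ} the points $X_i$ are removed from the state space. We use (\ref{kernel}) on all of $\Theta$, which changes nothing for a chain started elsewhere.

\subsection{The full procedure}

Level $0$ consists of $N\ge2$ independent prior samples. This is the chain (\ref{kernel}) with $S_0\equiv1$. Level $j$ consists of $N$ successive states of $\K_j$. We allow $\beta_j\in[\beta_{j-1},1]$ to be any function of the samples of levels $0,\ldots,j-1$, which includes the effective sample size rule of \cite{BZ}. We study the first $m$ levels, continuing with $\beta_j=1$ if the posterior is reached sooner.

Let $W\ge1$ be a constant with $Z_{\beta_{j-1}}/Z_{\beta_j}\le W$ almost surely for $j\le m$, so that $\pi_j\le W\pi_{j-1}$. The value $W=1/Z$ is always admissible, and a fine schedule allows a much smaller one.

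\subsection{Implementation assumptions}

The local proposals are deterministic and may depend on $N$. In Theorem \ref{main} and its corollaries we assume that $q_j\le Q_j$ and that $q_j(\cdot|\xi)$ is $D_j$-Lipschitz for each $\xi$. In particular,
\begin{equation}\label{aQ}
a_j(\theta)\le Q_j/\pi_j(\theta).
\end{equation}
Unless stated otherwise, a chain is started at the first locally accepted candidate, whose density is $S_j\pi_j/\pi_j(S_j)$.

\section{Ergodic properties of AIMS}\label{erg}

We first show that the hypothesis of (\ref{BZ}) restricts the parameter space, whatever the tails of the local proposal.

\begin{theorem}\label{vol}
If $\pi_j\le M\hat\pi_j$ almost everywhere, then $\mathrm{vol}(\Theta)\le M\sum_i\bar w_i/\pi_j(X_i)$. If $\mathrm{vol}(\Theta)=\infty$, then no such $M$ exists and $\K_j$ is not geometrically ergodic.
\end{theorem}

\begin{proof}
By (\ref{S}), $\int_\Theta S_j(\theta)d\theta\le\sum_i\bar w_i/\pi_j(X_i)$. This gives the first claim, and shows that $\operatorname{ess\,inf}S_j=0$ when the volume is infinite. If $S_j$ vanishes on a set of positive measure, the chain never moves from that set. Otherwise it is irreducible, and its holding probability $\lambda(S_j(\theta))\ge1-S_j(\theta)$ has essential supremum one. An irreducible chain with an atomless stationary law and this property is not geometrically ergodic \cite[Section 5]{RT}.
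\end{proof}

A lower bound for $S_j$ can therefore be expected only on part of the space. The next lemma shows that this is enough. It follows from the formula of Smith and Tierney \cite{ST}, which we verify because our proposal has mass less than one. A related bound for warm starts appears in \cite{DA}.

\begin{lemma}\label{imh}
Let $\K$ be given by (\ref{kernel}), with $S\ge0$ and $\nu(S)\le1$. For all $\theta$, all $n\ge1$ and all sets $E$ not containing $\theta$,
\begin{equation}\label{slow}
\|\K^n(\cdot|\theta)-\nu\|_{\TV}\ge(1-S(\theta))_+^n,\qquad
\K^n(E|\theta)\le n\int_E\bigl(S(\theta)\wedge S\bigr)\,d\nu .
\end{equation}
If $0<s\le1$, $S\ge s$ on $G$, and $S(\theta)\ge s$, then
\begin{equation}\label{fast}
\|\K^n(\cdot|\theta)-\nu\|_{\TV}\le(1-s)^n+\nu(\Theta\setminus G).
\end{equation}
\end{lemma}

\begin{proof}
Put $T_n(x)=\int_0^xn\lambda(t)^{n-1}dt$. We claim that
\[
\K^n(d\xi|\theta)=T_n\bigl(S(\theta)\wedge S(\xi)\bigr)\nu(d\xi)+\lambda(S(\theta))^n\delta_\theta(d\xi).
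\]
For $n=1$ this is (\ref{kernel}). Assume it for $n$, and let $F(t)=\nu(S>t)$, so that $\lambda'=-F$ almost everywhere. With $x=S(\theta)$ and $y=S(\xi)$, the continuous part of $\K^{n+1}$ has $\nu$-density
\[
\Phi(x,y)=\int_0^x\!\!\int_0^yT_n'(t)F(t\vee r)\,dr\,dt+T_n(x\wedge y)\lambda(y)+\lambda(x)^n(x\wedge y).
\]
Differentiation gives, almost everywhere, $\partial_x\Phi=0$ for $x>y$, $\partial_y\Phi=0$ for $y>x$, and $\frac{d}{dx}\Phi(x,x)=(n+1)\lambda(x)^n$. Thus $\Phi(x,y)=T_{n+1}(x\wedge y)$, which proves the claim.

Now use $(1-t)_+\le\lambda(t)\le1$. The atom at $\theta$ and the bound $T_n(x)\le nx$ give (\ref{slow}). Under the last hypothesis, $\K^n(\cdot|\theta)\ge T_n(s)\nu(\cdot\cap G)$ and $T_n(s)\ge1-(1-s)^n$, which gives (\ref{fast}).
\end{proof}

In particular, as in \cite{Wang},
\begin{equation}\label{rho}
\sup_{\theta\in\Theta}\|\K_j^n(\cdot|\theta)-\pi_j\|_{\TV}=\rho_j^n,
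\qquad\text{where }\rho_j=1-\inf_\Theta S_j .
\end{equation}

We also need to compare a chain with an independent sample. The proof uses the standard splitting construction \cite{Num}. The factor $1-s$ in (\ref{couple}) is needed for the exact constant in Theorem \ref{speed}. Until the end of the proof of Theorem \ref{main}, $C$ denotes absolute constants.

\begin{lemma}\label{conc}
Let $(X_i)$ be a Markov chain, with any initial state, whose kernel $P$ has stationary law $\mu$ and satisfies $P(\cdot|x)\ge s\mu$ for all $x$, with $s>0$. It can be coupled with i.i.d.\ variables $Y_i\sim\mu$ so that the following holds. If $|f|\le B$, $\mu(f^2)\le V$ and $u\ge1$, then with probability at least $1-Ce^{-u}$,
\begin{align}
\Bigl|\frac1n\sum_{i=1}^n\bigl(f(X_i)-f(Y_i)\bigr)\Bigr|&\le C\Bigl(\sqrt{\frac{(1-s)Vu}{sn}}+\frac{Bu}{sn}\Bigr),\label{couple}\\
\Bigl|\frac1n\sum_{i=1}^nf(X_i)-\mu(f)\Bigr|&\le C\Bigl(\sqrt{\frac{Vu}{sn}}+\frac{Bu}{sn}\Bigr).\label{bern}
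\end{align}
\end{lemma}

\begin{proof}
Both bounds are trivial if $u>sn/3$, so assume the opposite. Write $P=s\mu+(1-s)R$, where $R$ preserves $\mu$. At each time $i\ge2$ toss a coin with success probability $s$. On success put $X_i=Y_i$, and on failure draw $X_i$ from $R(\cdot|X_{i-1})$. Count time $1$ as a failure. Let $\ell_0$ be the length of the initial run of failures, and $\ell_k$ the length of the run after the $k$th success. Then $\ell_0-1,\ell_1,\ell_2,\ldots$ are i.i.d., each equal to $r\ge0$ with probability $s(1-s)^r$. Consequently
\[
\E e^{s\ell_0/2}\le C,\qquad \E\bigl[\ell_1^2e^{s\ell_1/2}\bigr]\le C(1-s)/s^2 .
\]

Let $\bar f=f-\mu(f)$, let $U$ be the sum of $\bar f(X_i)$ over the failure times $i\le n$, and let $|t|\le s/(4B)$. Given the coins, the runs are independent, and every state after the first success has law $\mu$. Suppose $r\le\ell_k$ states of run $k\ge1$ occur by time $n$. By Jensen's inequality, this run contributes to the conditional expectation of $e^{tU}$ a factor of at most
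\[
\mu(e^{tr\bar f})\le1+t^2V\ell_k^2e^{s\ell_k/2}.
\]
The initial run contributes at most $e^{s\ell_0/2}$. The event $H$ that there are at most $2sn$ successes by time $n$ has probability at least $1-e^{-sn/3}$, and
\[
\E[e^{tU};H]\le C\exp\bigl(Ct^2V(1-s)n/s\bigr).
\]
The same bound holds with $Y_i$ in place of $X_i$. Markov's inequality, optimized over $t$, gives (\ref{couple}). Adding Bernstein's inequality for the $Y_i$ gives (\ref{bern}).
\end{proof}

We can now state the main theorem. For deterministic thresholds $\tau_1,\ldots,\tau_m>0$, put $G_0=\Theta$ and
\[
G_j=\{\theta\in\Theta:\pi_j(\theta)\ge\tau_j\},\qquad
\zeta_j=\pi_j(\Theta\setminus G_j),\qquad a_j^*=\inf_{G_j}a_j .
\]
These depend on the samples only through $\beta_j$. For $\delta\in(0,1)$ let
\[
\Lambda=d\log\Bigl(\frac{mN}{\delta}\,\max_{j\le m}\Bigl(2+\frac{AD_j}{ZQ_j^2}\Bigr)\Bigr).
\]

\begin{theorem}\label{main}
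There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le1/2$ and $a>0$. Suppose that, almost surely, for each $j\le m$ the set $G_j$ is non-empty, $a_j^*\ge a$, and
\[
\text{\rm(i)}\quad N\ge\frac{C_0WQ_j\Lambda}{a^2\varepsilon^2\tau_j},\qquad\qquad
\text{\rm(ii)}\quad \pi_j\le\tfrac12\varepsilon a_j^*\tau_j\ \text{ on }\Theta\setminus G_{j-1}.
\]
Start the chain of each level $j$ either in $G_j$ or at the first locally accepted candidate. Then, with probability at least
\[
1-\delta-\frac{C_0W}{\varepsilon}\sum_{j=1}^{m-1}\E\zeta_j ,
\]
the following hold for all $j\le m$, $\theta\in G_j$ and $n\ge1$:
\begin{gather}
(1-\varepsilon)a_j(\theta)\le S_j(\theta)\le a_j(\theta)+\frac{\varepsilon Q_j}{\pi_j(\theta)},\label{Sa}\\
\Bigl(1-a_j(\theta)-\frac{\varepsilon Q_j}{\pi_j(\theta)}\Bigr)_+^n\le\|\K_j^n(\cdot|\theta)-\pi_j\|_{\TV}\le\bigl(1-(1-\varepsilon)a_j^*\bigr)^n+\zeta_j .\label{TV}
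\end{gather}
On the same event, $S_j\le(1+\varepsilon)a_j$ on $G_j$ whenever $G_{j-1}=\Theta$.
\end{theorem}

\begin{proof}
By Lemma \ref{imh}, (\ref{Sa}) implies (\ref{TV}). We prove the bounds on $S_j$ by induction on $j$. Condition on everything generated before the chain of level $j-1$ is started. Write $\nu=\pi_{j-1}$, $G=G_{j-1}$ and $\zeta=\nu(\Theta\setminus G)$, and drop the index $j$ from $q_j,Q_j,D_j,\tau_j$. The induction hypothesis gives $S_{j-1}\ge s:=a/2$ on $G$, and this also holds for $j=1$. It suffices to show that level $j$ then fails with conditional probability at most $\delta/m+C_0W\zeta/\varepsilon$.

We choose a small absolute constant $\kappa$, then a large $C_1$, and then a large $C_0$. Constants $C$ do not depend on these. Put
\[
u=C_1\Lambda,\qquad \eta=\kappa\varepsilon/W,\qquad B=WQ/\tau .
\]
We may assume $\zeta\le\eta$, since otherwise the required bound exceeds one. By (\ref{aQ}) we have $\tau\le Q/a$, so (i) gives
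\begin{equation}\label{sizes}
aW\le B\le\frac{a^2\varepsilon^2N}{C_0\Lambda}.
\end{equation}
In particular $B\le N$, $W\le N$, $1/N\le\kappa\varepsilon a$ and $\lceil u/s\rceil\le\eta N$.

\textit{Step 1: removing the excursions from $G$.} Let $X_1,X_2,\ldots$ be the chain of level $j-1$, continued indefinitely. If $X_1$ is a locally accepted candidate, then
\[
\mathbb{P}(S_{j-1}(X_1)<s)\le s\zeta/\nu(S_{j-1})\le\zeta/(1-\zeta)\le2\zeta .
\]
So assume $S_{j-1}(X_1)\ge s$. By (\ref{fast}), $\mathbb{P}(X_i\notin G)\le\zeta+e^{-u}$ for $i>\lceil u/s\rceil$. By Markov's inequality, at most $2\eta N$ of $X_1,\ldots,X_N$ lie outside $G$, except with probability $\zeta/\eta+Ne^{-u}$.

The chain never leaves $\{S_{j-1}>0\}$. From any point $\theta$ of this set it reaches $G$ with probability at least $1-2\zeta\ge1/2$, by (\ref{fast}) with $s\wedge S_{j-1}(\theta)$ in place of $s$. Hence it visits $G$ infinitely often. Its successive positions $X_1',X_2',\ldots$ in $G$ form a Markov chain, which inherits reversibility with respect to $\mu=\nu(\cdot\,|\,G)$. By (\ref{kernel}), the kernel of this chain is at least $s\nu(\cdot\cap G)\ge(a/4)\mu$. Lemma \ref{conc} therefore applies to it.

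Put $n=\lceil(1-2\eta)N\rceil$, or $n=N$ if $G=\Theta$. Write $P_Nf=N^{-1}\sum_{i\le N}f(X_i)$ and $P'f=n^{-1}\sum_{i\le n}f(X_i')$. Outside the exceptional events above, every $f\ge0$ satisfies
\begin{equation}\label{trace}
(1-2\eta)P'f\le P_Nf\le P'f+2\eta\sup f .
\end{equation}
If $G=\Theta$, then $P_N=P'$.

\textit{Step 2: concentration, uniformly in the next temperature.} Since $\beta_j$ depends on the $X_i$, we treat all its possible values at once. They lie in the interval $I=\{\beta\in[\beta_{j-1},1]:Z_{\beta_{j-1}}\le WZ_\beta\}$, on which $w_\beta:=p_\beta/\nu\le W$. Let $\mathcal F$ consist of the functions $aw_\beta$ and
\[
g_{\theta,v,\beta}(x)=q(\theta|x)\min\{1/\nu(x),\,vw_\beta(x)\},
\]
where $\beta\in I$, $0\le v\le1/\tau$, $\theta\in\Theta$ and $|\theta|\le A/(Z\tau)$. All of them take values in $[0,B]$.

Split $I$ into at most $1+N^3$ intervals $[\beta_-,\beta_+]$ with $Z_{\beta_-}/Z_{\beta_+}\le e^{1/N^2}$. Since $L\le1$, on each of them
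\[
e^{-1/N^2}w_{\beta_+}\le w_\beta\le\min\{W,e^{1/N^2}w_{\beta_-}\}.
\]
The two bounds differ by at most $3/N^2$ in $L^1(\nu)$. Substituting them for $w_\beta$ in $g$ gives functions that differ by at most $3/N$ in $L^1(\nu)$, because $Q/\tau\le N$. In the supremum norm, these functions are $N$-Lipschitz in $\tau v\in[0,1]$ and $(ND/Q)$-Lipschitz in $\theta$. Also $|\theta|\le AN/(ZQ)$. Taking grids in $\tau v$ and $\theta$, we cover $\mathcal F$ by at most $e^{C\Lambda}$ brackets $[f^-,f^+]$ with $0\le f^-\le f^+\le B$ and $\nu(f^+-f^-)\le7/N$.

Apply (\ref{bern}) to $(X_i')$ and each endpoint $f$, with $V=B\mu(f)$. By (\ref{sizes}), the deviation is at most
\[
C\Bigl(\sqrt{\frac{B\mu(f)u}{aN}}+\frac{Bu}{aN}\Bigr)
\le\kappa\varepsilon\mu(f)+\frac{CBu}{\kappa\varepsilon aN}
\le\kappa\varepsilon\bigl(\mu(f)+a\bigr).
\]
The brackets have $\mu$-width at most $14/N\le14\kappa\varepsilon a$. Thus, except with probability $Ce^{C\Lambda-u}$,
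\begin{equation}\label{unif}
|P'f-\mu(f)|\le C\kappa\varepsilon\bigl(\mu(f)+a\bigr)\qquad\text{for all }f\in\mathcal F .
\end{equation}

\textit{Step 3: evaluating $S_j$.} Let $\theta\in G_j$. Then $\pi_0(\theta)\ge Z\tau$, so $|\theta|\le A/(Z\tau)$. Put $w=w_{\beta_j}$ and $g=g_{\theta,1/\pi_j(\theta),\beta_j}$. By (\ref{S}) and the symmetry of $q$,
\begin{equation}\label{ratio}
S_j(\theta)=P_Ng/P_Nw,\qquad \nu(g)=a_j(\theta),\qquad \nu(w)=1 .
\end{equation}
Since $1-W\zeta\le\mu(w)\le1/(1-\zeta)$, (\ref{trace}) and (\ref{unif}) give $|P_Nw-1|\le C\kappa\varepsilon$. Condition (ii) gives
\[
\int_{\Theta\setminus G}g\,d\nu\le\int_{\Theta\setminus G}q(x|\theta)\frac{\pi_j(x)}{\tau}\,dx\le\frac\varepsilon2a_j(\theta).
\]
Hence $(1-\varepsilon/2)a_j(\theta)\le\mu(g)\le a_j(\theta)/(1-\zeta)$. Using $a\le a_j(\theta)$ and $\sup g\le WQ/\pi_j(\theta)$, we obtain
\[
\bigl(1-\tfrac\varepsilon2-C\kappa\varepsilon\bigr)a_j(\theta)\le P_Ng\le(1+C\kappa\varepsilon)a_j(\theta)+\frac{2\kappa\varepsilon Q}{\pi_j(\theta)} .
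\]
The last term is absent if $G=\Theta$. For small $\kappa$, these inequalities and (\ref{aQ}) give all the asserted bounds on $S_j$. The exceptional events have total probability at most
\[
2\zeta+\zeta/\eta+Ne^{-u}+Ce^{C\Lambda-u}\le C_0W\zeta/\varepsilon+\delta/m.\qedhere
\]
\end{proof}

\begin{remark}
The error $\varepsilon$ does not accumulate over the levels, because level $j$ uses only the crude bound $S_{j-1}\ge a/2$. Condition (ii) restricts only the thresholds. It holds whenever $\tau_j\ge2W\tau_{j-1}/(\varepsilon a_j^*)$, and it is empty if $G_{j-1}=\Theta$.
\end{remark}

The first corollary identifies the best constant in (\ref{BZ}). It applies, for example, when $\Theta$ is compact, $\pi_0L$ is bounded below, and the local proposals are Gaussian.

\begin{corollary}\label{compact}
Suppose that $\pi_j\ge p_*>0$ and $a_j\ge a>0$ on $\Theta$ for all $j\le m$, and that
\[
\varepsilon_N=\Bigl(\frac{C_0W\Lambda\max_jQ_j}{a^2p_*N}\Bigr)^{1/2}\le\frac12 .
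\]
Then, for any initial states, with probability at least $1-\delta$ the exact rates (\ref{rho}) satisfy
\[
\bigl|\rho_j-(1-\inf_\Theta a_j)\bigr|\le\varepsilon_N\inf_\Theta a_j,\qquad j=1,\ldots,m .
\]
\end{corollary}

\begin{proof}
Take $\tau_j=p_*$ and $\varepsilon=\varepsilon_N$. Then $G_j=\Theta$ and $\zeta_j=0$, and Theorem \ref{main} gives $|S_j-a_j|\le\varepsilon_Na_j$ on $\Theta$.
\end{proof}

The second corollary covers the spaces excluded by Theorem \ref{vol}.

\begin{corollary}\label{general}
Let $\Theta$ be arbitrary. Fix $m$ and Gaussian local proposals, and let $N\to\infty$.

{\rm(a)} Suppose that $a_j\ge a>0$ on $\Theta$ for all $j\le m$, and let $0<\varepsilon\le1/2$. There is $t_N=O(\log N/N)$ such that, with probability tending to one,
\[
\|\K_j^n(\cdot|\theta)-\pi_j\|_{\TV}\le\bigl(1-(1-\varepsilon)a\bigr)^n+\pi_j\{\pi_j<t_N\}
\]
for all $j\le m$, all $n$, and all $\theta$ with $\pi_j(\theta)\ge t_N$. The last term tends to zero. It is $O((\log N)^{d+1}/N)$ if $\pi_0$ decays at least exponentially.

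{\rm(b)} With no assumption on $a_j$, for every $\tau>0$ and $j\le m$,
\[
\sup\{|S_j(\theta)-a_j(\theta)|:\pi_j(\theta)\ge\tau\}\to0\quad\text{in probability.}
\]
\end{corollary}

\begin{proof}
Take $W=1/Z$ and $\delta=1/N$, so that $\Lambda=O(\log N)$. Since $\pi_j\ge\pi_0L$, the set $G_j$ is non-empty for small $\tau_j$. Moreover $\zeta_j\le\omega(\tau_j)$, where $\omega(t)=\int_\Theta\min\{t,\pi_0/Z\}$. As $t\to0$ we have $\omega(t)\to0$, and $\omega(t)=O(t\log^d(1/t))$ under exponential decay.

For (a), let $\tau_1$ be a large multiple of $\log N/N$, and put $\tau_j=2W\tau_{j-1}/(\varepsilon a)$ and $t_N=\tau_m$. Then (i) and (ii) hold.

For (b), note that
\[
a_j(\theta)\ge\int_\Theta q_j(\xi|\theta)\min\{1,Z\pi_0(\xi)L(\xi)/A\}\,d\xi .
\]
The right side is positive and continuous in $\theta$ on the ambient space. So there is a deterministic $\alpha(t)>0$ with $a_j\ge\alpha(t)$ on $\{\pi_j\ge t\}\subset\{|\theta|\le A/(Zt)\}$. We may assume that $j=m$ and that $\tau$ is small. Fix $\varepsilon$ and put $\tau_m=\tau$. Choose $\tau_{m-1},\ldots,\tau_1$ in turn, so small that
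\[
\tau_{i-1}\le\frac{\varepsilon\alpha(\tau_i)\tau_i}{2W},\qquad
\frac{C_0W}{\varepsilon}\sum_{i<m}\omega(\tau_i)\le\varepsilon .
\]
Then (ii) holds, and (i) holds for large $N$ with $a=\min_i\alpha(\tau_i)$. By (\ref{Sa}), the supremum is at most $\varepsilon Q_m/\tau$ with probability at least $1-\varepsilon-1/N$. Since $\varepsilon$ is arbitrary, (b) follows.
\end{proof}

\begin{remark}
The power of $N$ in the remainder in (a) cannot be improved in general. Let $\pi_0(\theta)=e^{-|\theta|}/2$ on $\mathbb{R}$, let $L\equiv1$, and let $q_1$ be Gaussian with unit variance. With probability tending to one, all prior samples satisfy $|X_i|\le R=\log(N\log N)$. For large $N$, (\ref{S}) then gives $S_1\le N^{-3}$ on $E=[R+3\sqrt{\log N},\infty)$. By (\ref{slow}), for all $n\le N^2$,
\[
\|\K_1^n(\cdot|0)-\pi_1\|_{\TV}\ge\pi_1(E)/2=N^{-1-o(1)} .
\]
\end{remark}

The algorithm is named after the expectation in \cite{BZ} that its samples become independent as $N\to\infty$. By Corollary \ref{general}(b), the limiting kernel is (\ref{kernel}) with $S=a_j$, and it stays at $\theta$ with probability at least $1-a_j(\theta)$. This agrees with the upper bound on the acceptance rate in \cite[Theorem 3]{BZ}. Independence thus requires a local proposal that shrinks with $N$, but shrinking it makes $S_j$ noisier.

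We now solve this trade-off on the torus, where there are no boundary effects. Let $\varphi_c$ be the density of $\mathcal N(0,c^2\mathbb I_d)$ wrapped onto $\mathbb T^d$, and put
\[
r_N=\Bigl(\frac{\log N}{N}\Bigr)^{1/(d+2)},\qquad k_1=(2\pi)^{-1/2},\qquad k_2=(4\pi)^{-d/2}.
\]

\begin{theorem}\label{speed}
Let $\Theta=\mathbb T^d$, and let $\pi_0$ and $L$ be positive and $C^1$. Fix $j\ge1$. Suppose that $\beta_j$ takes values in a fixed compact set $J$ such that no $p_\beta$, $\beta\in J$, is invariant under a non-zero translation. Suppose also that $\rho_{j-1}\to0$ in probability as $N\to\infty$.

{\rm(a)} Let $q_j(\theta|\xi)=\varphi_c(\theta-\xi)$, where $c\le N^{-\alpha}$ for some $\alpha>0$ and $Nc^d/\log N\to\infty$. Then
\begin{equation}\label{exact}
\rho_j=(1+o_P(1))\max_{\theta\in\Theta}\Biggl\{k_1c\,|\nabla\log\pi_j(\theta)|+\sqrt{\frac{2dk_2\log(1/c)}{Nc^d\,\pi_{j-1}(\theta)}}\Biggr\}.
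\end{equation}
In particular, $\rho_j=O_P(r_N)$ when $c$ is of order $r_N$.

{\rm(b)} There is $\kappa>0$, depending only on $d,\pi_0,L,J$, with the following property. If $q_j(\theta|\xi)=q(\theta-\xi)$, where $q$ is any even probability density and may depend on $N$, then $\mathbb P(\rho_j\ge\kappa r_N)\to1$.
\end{theorem}

Since $\rho_0=0$ and (a) gives $\rho_j\to0$, the theorem can be applied to the levels one after another.

\begin{proof}
Constants may now depend on $d,\pi_0,L,J$. Condition as in the proof of Theorem \ref{main}, and keep the notation $\nu$, $w$, $P_N$. We may assume that $\rho_{j-1}$ is at most a deterministic sequence tending to zero. The densities $p_\beta$ are bounded above and below, and their gradients are bounded and equicontinuous, uniformly in $\beta$. All estimates below are therefore uniform in the conditioning.

Put $v(h)=(\log N/(Nh^d))^{1/2}$, and suppose that $h\le1$ and $v(h)\le1$. Consider a class of functions with $|f|\le Kh^{-d}$ and $\nu(f^2)\le K^2h^{-d}$ that is covered by $N^C$ balls of radius $K/N$ in the supremum norm. By (\ref{bern}) and a union bound, with probability tending to one,
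\begin{equation}\label{crude}
\sup_f|P_Nf-\nu(f)|\le CKv(h).
\end{equation}
Each class used below either has polynomially many members, or is indexed by $(\theta,\beta)$ with a Lipschitz constant polynomial in $N$. So the covering condition holds. Taking $h=1$ gives $P_Nw=1+O_P(v(1))$.

\textit{Step 1: bias and fluctuation.} Let $c$ be as in (a), and write $v=v(c)$. Put $f_\theta(x)=\varphi_c(\theta-x)/\nu(x)$ and $\Delta_c(\theta)=1-P_Nf_\theta$. The function $g$ in (\ref{ratio}) equals $f_\theta-e_{\theta,\beta_j}$, where
\[
e_{\theta,\beta}(x)=f_\theta(x)\bigl(1-p_\beta(x)/p_\beta(\theta)\bigr)_+ .
\]
We have $0\le e_{\theta,\beta}\le Cc^{1-d}$. A first-order expansion gives $\nu(e_{\theta,\beta})=k_1c|\nabla\log p_\beta(\theta)|+o(c)$ uniformly. Hence (\ref{crude}) applies with $h=c$ and $K=Cc$. It also gives $\sup|\Delta_c|=O_P(v)$. Therefore, uniformly in $\theta$,
\begin{equation}\label{decomp}
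1-S_j(\theta)=k_1c|\nabla\log\pi_j(\theta)|+\Delta_c(\theta)+o_P(c+v).
\end{equation}

\textit{Step 2: the largest fluctuation.} Let $\sigma(\theta)$ be the square root in (\ref{exact}). It is of order $v$. We claim that for every fixed ball $\mathcal B$ of positive radius,
\begin{equation}\label{lil}
\sup_{\theta\in\mathcal B}\Delta_c(\theta)/\sigma(\theta)\to1\quad\text{in probability.}
\end{equation}
For independent samples this is a form of the law of the logarithm \cite{Stute,GG}, and we reduce to that case. Take any $O(N)$ functions with $|f|\le Cc^{-d}$ and $\nu(f^2)\le Cc^{-d}$. By (\ref{couple}), replacing the $X_i$ by i.i.d.\ $Y_i\sim\nu$ changes all their averages by $O_P(\rho_{j-1}^{1/2}v+v^2)=o_P(v)$. Note also that
\[
\operatorname{var}_\nu f_\theta=(1+o(1))\frac{k_2}{c^d\nu(\theta)},\qquad
\frac{N\sigma(\theta)^2}{2\operatorname{var}_\nu f_\theta}=(d+o(1))\log\frac1c .
\]

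Fix $\eta\in(0,1)$. For the $Y_i$, Bernstein's inequality bounds the probability that $\Delta_c(\theta)>(1+\eta)\sigma(\theta)$ by $c^{d(1+\eta)^2-o(1)}$. The sum of these bounds over a grid of mesh $\eta c$ tends to zero. For the $X_i$, (\ref{crude}) applied to the components of $c\nabla_\theta f_\theta$ gives $|\nabla\Delta_c|\le Cv/c$. Thus $\Delta_c\le(1+\eta)\sigma+C\eta v+o_P(v)$ everywhere, which is the upper bound in (\ref{lil}).

For the lower bound, let $f_\theta^R(x)=f_\theta(x)\mathbf 1\{|x-\theta|\le Rc\}$. Choose points $\theta_l\in\mathcal B$ at mutual distances greater than $2Rc$. For fixed $R$, their number can be taken of order $c^{-d}$. The functions $f_{\theta_l}-f_{\theta_l}^R$ satisfy (\ref{crude}) with a constant $K$ that tends to zero as $R\to\infty$. Take $R$ so large that truncation changes the centered averages by at most $\eta v$ and retains at least a fraction $1-\eta$ of each variance.

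We use Kolmogorov's converse exponential inequality \cite[Lemma 8.1]{LT}. It states that a sum of independent centered variables bounded by $B$, with total variance $V$, exceeds $x\sqrt V$ with probability at least $e^{-(1+o(1))x^2/2}$, provided $x\to\infty$ and $xB/\sqrt V\to0$. Here $xB/\sqrt V=O(v)$. So each event
\[
E_l=\Bigl\{\nu(f_{\theta_l}^R)-\frac1N\sum_{i=1}^Nf_{\theta_l}^R(Y_i)\ge(1-\eta)\sigma(\theta_l)\Bigr\}
\]
has probability at least $c^{d(1-\eta)+o(1)}$.

The vector $(f_{\theta_l}^R(Y_i))_l$ is non-negative and has at most one non-zero entry. Two increasing functions of disjoint sets of its entries, normalized to vanish at zero, are non-negative and have product zero. The vector is therefore negatively associated, and so is a sum of independent copies of it \cite{JP}. Hence
\[
\mathbb P(\text{no }E_l\text{ occurs})\le\prod_l(1-\mathbb P(E_l))\le\exp(-c^{-d\eta+o(1)})\to0 .
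\]
Returning to the $X_i$ and letting $\eta\to0$ proves (\ref{lil}).

Now cover $\Theta$ by finitely many small balls, on each of which $\sigma/v$ and all the functions $|\nabla\log p_\beta|$ are nearly constant. By (\ref{decomp}) and (\ref{lil}), $\rho_j=\max(1-S_j)$ differs from the maximum in (\ref{exact}) by $o_P(c+v)$. That maximum is of order $c+v$, because $J$ is compact and no $p_\beta$, $\beta\in J$, is constant. This proves (a).

\textit{Step 3: arbitrary local proposals.} Let $\ell_q=\int|z|q(z)dz$. There is $\kappa_1>0$ such that
\[
\|p_\beta-p_\beta(\cdot+z)\|_{\TV}\ge\kappa_1|z|\qquad(\beta\in J,\ z\in\mathbb T^d).
\]
Away from $z=0$ this follows by compactness. As $z\to0$ in a direction $e$, the left side divided by $|z|$ tends uniformly to $\frac12\int|\partial_ep_\beta|$, which is positive and continuous in $(e,\beta)$. Therefore
\[
1-\pi_j(a_j)=\int q(z)\,\|\pi_j-\pi_j(\cdot+z)\|_{\TV}\,dz\ge\kappa_1\ell_q .
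\]
By (\ref{S}), $1-\rho_j\le\pi_j(S_j)=P_N(wa_j)/P_Nw$. The function $wa_j$ is bounded and Lipschitz in $\beta_j$, uniformly in $q$. So (\ref{crude}) with $h=1$, together with $v(1)=o(r_N)$, gives
\begin{equation}\label{wide}
\rho_j\ge\kappa_1\ell_q-o_P(r_N).
\end{equation}

Next let $h=tr_N$ with $t>0$ fixed, and suppose that $\ell_q\le\kappa_2h$. By (\ref{S}), $S_j(\theta)P_Nw\le P_N(q(\theta-\cdot)/\nu)$. Convolving in $\theta$ with $\varphi_h$ gives, for every $\theta$,
\[
(1-\rho_j)P_Nw\le1-\Delta_h(\theta)+P_N\bigl(\psi(\theta-\cdot)/\nu\bigr),\qquad \psi=q*\varphi_h-\varphi_h .
\]
Here $\int\psi=0$, $\sup|\psi|\le C\kappa_2h^{-d}$ and $\int|\psi|\le C\kappa_2$. By (\ref{crude}), the last term is at most $C\kappa_2v(h)$. By (\ref{lil}), $\max\Delta_h\ge2\kappa_3v(h)$ with probability tending to one, where $\kappa_3>0$ does not depend on $t$ or $\kappa_2$. If $\kappa_2$ is a small enough constant, then with probability tending to one
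\begin{equation}\label{narrow}
\rho_j\ge\kappa_3v(h)=\kappa_3t^{-d/2}r_N .
\end{equation}
Part (b) follows from (\ref{narrow}) with $t=1$ when $\ell_q\le\kappa_2r_N$, and from (\ref{wide}) otherwise.
\end{proof}

\begin{remark}
If $c/r_N\to t\in(0,\infty)$, then (\ref{exact}) reads $\rho_j=(\Gamma_j(t)+o_P(1))r_N$, where
\[
\Gamma_j(t)=\max_\theta\Biggl\{k_1t\,|\nabla\log\pi_j(\theta)|+\sqrt{\frac{2dk_2}{(d+2)\,t^d\,\pi_{j-1}(\theta)}}\Biggr\}.
\]
If $c/r_N$ tends to $\infty$ or to $0$, then $\rho_j/r_N\to\infty$ in probability by (\ref{wide}) or (\ref{narrow}). For a fixed schedule, the best rate achievable with a Gaussian proposal $\varphi_c$ is therefore asymptotic to $r_N\min_t\Gamma_j(t)$.
\end{remark}

\section{Illustrative Examples}\label{ex}

\subsection{Multi-modal mixtures of Gaussians on $\mathbb R^d$}\label{ex1}

Suppose that $-\log\pi_j$ has Hessian at most $H\mathbb I_d$, and take a Gaussian local proposal with $c^2=1/(dH)$. On the half-space $z\cdot\nabla\log\pi_j(\theta)\ge0$ we have $\pi_j(\theta+z)\ge e^{-H|z|^2/2}\pi_j(\theta)$. This yields the following bound, known from \cite{ALPW}:
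\begin{equation}\label{acc}
a_j(\theta)\ge\tfrac12(1+Hc^2)^{-d/2}\ge\tfrac12e^{-1/2}>0.3032 .
\end{equation}

Let the prior be $\mathcal N(0,\sigma_0^2\mathbb I_d)$, and let $L$ be proportional to a finite mixture of Gaussian densities with covariance $\sigma^2\mathbb I_d$. Since $L(\theta)e^{|\theta|^2/(2\sigma^2)}$ is log-convex, we may take $H=\sigma_0^{-2}+\sigma^{-2}$ at every level. Corollary \ref{general}(a) with $\varepsilon=0.01$ gives, with probability tending to one,
\[
\|\K_j^n(\cdot|\theta)-\pi_j\|_{\TV}\le0.7^n+O\bigl((\log N)^{d+1}/N\bigr)
\]
for all $j\le m$, all $n$, and all $\theta$ with $\pi_j(\theta)\ge t_N$. The rate $0.7$ does not depend on the dimension or on the number and separation of the modes, although the implied constant may. By Theorem \ref{vol}, (\ref{BZ}) does not apply here.

\subsection{A sharply concentrated posterior}

Take the uniform prior on $\mathbb T^d$ and $L=e^{-bU}$, where $b=2^m\to\infty$. Here $U\in C^2$ is fixed, $\min U=0$, and the global minima of $U$ are non-degenerate. Fix $H\ge1$ with $\nabla^2U\le H\mathbb I_d$. Use $\pi_j\propto e^{-2^jU}$ for $j\ge1$, and wrapped Gaussian proposals with $c_j^2=2^{-j}/(dH)$. Let $(\log b)^{2+\gamma}\le N\le b$ for some $\gamma>0$.

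By Laplace's method, $z(t)=\int e^{-tU}$ is of order $(1+t)^{-d/2}$. Hence $W=O(1)$ and $Q_jz(2^j)=O(1)$. The bound (\ref{acc}) holds at every level. Take $\varepsilon=0.01$ and $\delta=1/N$, so that $\Lambda$ is of order $\log b$. Define $\ell$ by $e^{-\ell}=C\Lambda/N$ with $C$ large, and put $\tau_j=e^{-\ell}/z(2^j)$. Then (i) holds and $G_j=\{2^jU\le\ell\}$. Outside $G_{j-1}$ we have $\pi_j\le e^{-\ell}\tau_j$, so (ii) holds for large $b$. Moreover,
\[
\zeta_j\le e^{1-\ell}z(2^j/\ell)/z(2^j)=O(\ell^{d/2}e^{-\ell}),
\]
and so $\sum_j\zeta_j\to0$. By Theorem \ref{main}, with probability tending to one,
\[
\|\K_m^n(\cdot|\theta)-\pi_m\|_{\TV}\le0.7^n+O\bigl((\log N)^{d/2}(\log b)/N\bigr)\qquad(\theta\in G_m,\ n\ge1).
\]
Thus $O((\log b)^{3+\gamma})$ samples in total are enough for the remainder to vanish.

In contrast, even the best $M$ in (\ref{BZ}) is exponentially large in $b$. Start level $m-1$ in $G_{m-1}$, where $S_{m-1}\le Q_{m-1}/\tau_{m-1}\le N$. The set $E=\{bU>16\log N\}$ has $\pi_{m-1}(E)\le N^{-4}z(b/4)/z(b/2)=O(N^{-4})$. By (\ref{slow}), no sample of that level falls in $E$, except with probability $O(1/N)$. For large $b$, a fixed point $\theta$ with $U(\theta)>0$ is then bounded away from all these samples. By (\ref{S}),
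\[
1/M\le S_m(\theta)\le N^{16}\max_iq_m(\theta|X_i)\le e^{-\kappa b}
\]
for some $\kappa>0$.

\subsection{A posterior on a cube}

Two of the examples in \cite{BZ} use a prior supported on a cube. Let $\Theta=[0,1]^d$, and let $\pi_0$ and $L$ be positive and Lipschitz. Use Gaussian proposals with $c\to0$ and $Nc^d/\log N\to\infty$. Up to $O(c)$, $a_j(\theta)$ is the probability that the proposal from $\theta$ lands in the cube. This is smallest at a vertex, so Corollary \ref{compact} gives
\[
\rho_j\to1-2^{-d}\quad\text{in probability.}
\]

The loss disappears if the Gaussian proposal is reflected at the faces. The reflected density is symmetric, with $Q_j=O(c^{-d})$ and $D_j=O(c^{-d-1})$. Reflection does not lengthen a step, so $\inf a_j\ge1-O(c)$. With $c=r_N$, Corollary \ref{compact} gives $\rho_j=O_P(r_N)$ at every level.

\section{Concluding Remarks}\label{end}

The convergence of an AIMS level is governed by the acceptance probability of one local step. When the densities are bounded below, this determines the exact uniform rate. On spaces of infinite volume, where the chain is not geometrically ergodic, the same rate holds down to a remainder that vanishes as $N$ grows. On the torus, independence is approached at speed $(\log N/N)^{1/(d+2)}$, and no random walk proposal approaches it faster.

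The results have two limitations. Condition (i) asks the samples to fill $G_j$ at the scale of the local proposal, so the required $N$ typically grows at least exponentially with $d$. The lower bound in Theorem \ref{speed} concerns translation-invariant proposals, and we have not determined whether a symmetric proposal adapted to the level sets of the target can do better.

\end{document}
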